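# A CONVEX PROGRAM FOR THE ITEM REQUIREMENT OF A BINARY-SCORE LEADERBOARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Practical Certification of Binary-Score Leaderboards* bounds from below the number of shared, independently drawn items needed to certify the ranking of $M$ models. We determine how far such a bound can be raised. Fix a leaderboard with distinct accuracies and an error level $\delta\le1/10$. Let $N^*$ be the fewest items with which some certificate, valid under every item law, proves this leaderboard's order with probability $1-\delta$. We define a number $\kappa$ by a convex program in the accuracies and pairwise disagreement rates, and prove
$$c\,\kappa/\Gamma\le N^*\le C\,\Gamma\kappa,\qquad \Gamma=1+\frac{\log M}{\log\big(s_*/(\Delta_*\delta)\big)}.$$
Here $\Delta_*$ and $s_*$ are the gap and disagreement rate of the closest pair. The constants are universal, though far from sharp. Whenever $s_*\ge2\delta$ we have $\Gamma\le2$, for any number of models and any dependence between them. Within that class the earlier mixture bound can be too small by a factor of order $\log(M/\delta)/\log(1/\delta)$, and by no more. Outside it, two leaderboards with identical accuracies and disagreement rates can have requirements that differ by this factor.

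## 1 INTRODUCTION

A lower bound on the items a leaderboard needs tells an evaluator when to stop looking for a better certificate. It serves that purpose only if it is close to the truth.

Anonymous (2026), which we call the source paper, gives two such bounds. The first tilts the item law as little as possible until one adjacent pair is reversed. The second mixes these nearest tilts over several pairs. On eighteen configurations with at most twenty models, a McNemar certificate comes within a factor 1.81 of the larger bound. The source paper solves a worst-case family of independent comparisons, but leaves the true requirement of a general leaderboard undetermined.

Dependence is the difficulty. A set of $M-1$ equally hard comparisons can cost as much as one of them, or about $\log M$ times more. Nearest tilts do not tell these cases apart, because they may all move one statistic, and a single test then detects them together. Larger tilts with less in common can be harder to detect.

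**What this paper does.** We choose the tilts jointly, one per adjacent pair, so as to minimise their overlap. This is a convex program, and it reads only accuracies and disagreement rates (Lemma 3). Its solution gives a lower bound, and its optimality condition gives a certificate. The two match up to a universal constant whenever the closest pair disagrees on at least a share $2\delta$ of the items (Theorem 4).

The certificate has to be valid under every law, including laws whose likelihood ratio to the leaderboard's law is unbounded or does not exist. Most of the proof concerns these laws. We first handle a limited number of pairs, for which the troublesome items can be set aside, and then show that solving every such subproblem solves the whole problem.

The certificate is designed for the leaderboard in question. Instance-specific lower bounds apply to such certificates too, so it shows where those bounds must stop. It is not meant for practical use.

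**Contributions.** Throughout, accuracies are distinct and $\delta\le1/10$.

- Upper and lower bounds on the item requirement of every leaderboard, each within $O(\Gamma)$ of $\kappa$ (§3, §4). The factor $\Gamma$ is at most $2$ if $s_*\ge2\delta$, and at most $1+1/\varepsilon$ if $s_*\ge M^{-1+\varepsilon}$.
- The exact worst-case order of the possible improvement on the source paper's bounds, $\log(M/\delta)/\log(1/\delta)$ (Theorem 5).
- A closed form for well-conditioned comparisons, and an example showing that some restriction on disagreement is needed for a constant-factor formula in these inputs (§5).

## 2 What the item requirement is

### 2.1 Leaderboards and certificates

An item produces a score vector $Y\in\{0,1\}^M$ with law $P$, where $M\ge2$, and items are independent. Write $P[v]$ for an expectation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Number the models so that $P[Y_1]>\dots>P[Y_M]$. For $e=1,\dots,M-1$ put
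$$D_e=Y_e-Y_{e+1},\qquad \Delta_e=P[D_e],\qquad s_e=P[D_e^2]\ge\Delta_e .$$
Let $n_1\ge\dots\ge n_{M-1}$ be the values $s_e/\Delta_e^2$ in decreasing order. A pair attaining $n_1$ is *hardest*. A pair of smallest gap is *closest*, and $\Delta_*,s_*$ are the parameters of one such pair. Fix $0<\delta\le1/10$ and put $\ell=\log(1/\delta)$.

A certificate, which may be randomised, outputs a complete order or abstains. It is *valid* if under every law it outputs an order containing an inversion with probability at most $\delta$. The *item requirement* $N^*$ is the least $m$ for which some valid certificate on $m$ items outputs the true order with probability at least $1-\delta$ under $P$.

Let $\mathcal Q_e$ be the set of all laws with $Q[D_e]\le0$. A test of $P$ against $\bigcup_e\mathcal Q_e$ with both errors at most $\delta$ gives such a certificate: output $1,\dots,M$ when the test accepts $P$. Conversely, a valid certificate outputs that order with probability at most $\delta$ under each $Q\in\mathcal Q_e$, with ties covered by continuity. So at $m=N^*$,
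$$\mathrm{TV}\Big(P^m,\ \sum_e\pi_eQ_e^m\Big)\ge1-2\delta \tag{1}$$
for all weights $\pi$ and all $Q_e\in\mathcal Q_e$. This is the source paper's mixture argument.

### 2.2 Two lower bounds

Let $L^*$ be the least $m$ at which (1) holds for all weights and all $Q_e\in\mathcal Q_e$.

Define $L_{\rm near}$ in the same way, with each $Q_e$ restricted to the *nearest tilt*. This law gives probability $s_e/2$ to each of $D_e=\pm1$ and keeps the law of $Y$ given $D_e$. If $P(D_e=-1)=0$, any conditional law may be used there.

Total variation is non-decreasing in $m$. Hence $L_{\rm near}$ is the best value that Theorems 1 and 2 of the source paper can give, and
$$L_{\rm near}\le L^*\le N^* .$$

### 2.3 One comparison at a time

**Lemma 1 (Second moments).** *If $\mu\ll\nu$ and $\mathrm{TV}(\mu,\nu)\ge1-2\delta$, then $\nu[(d\mu/d\nu)^2]\ge\delta^{-1/2}$. For $\nu=P^m$ and $\mu=\sum_i\pi_iQ_i^m$, with laws $Q_i=(1+g_i)P$, this second moment is at most $\sum_{i,j}\pi_i\pi_je^{m\langle g_i,g_j\rangle}$.*

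*Proof.* Some event has $\mu$-probability at least $1-2\delta$ and $\nu$-probability at most $2\delta$. By Cauchy–Schwarz the second moment is at least $(1-2\delta)^2/(2\delta)\ge\delta^{-1/2}$. For the mixture it equals $\sum\pi_i\pi_j(1+\langle g_i,g_j\rangle)^m$, and every base is non-negative. □

**Lemma 2 (A check on one mean).** *Let $t>0$, $|v|\le1$ and $P[v^2]\le t$. There is a test of $P$ against all $Q$ with $(Q-P)[v]\ge t$ whose two errors on $m$ items are at most $e^{-mt/80}$.*

*Proof.* Put $w=v+v^2/2$. Its range has length at most $2$, and $w^2\le\frac94v^2$. Reject when the sample mean of $w$ is at least $P[w]+t/4$. Under $P$, Bernstein's inequality bounds the error by
$$\exp\Big(-\frac{m(t/4)^2}{9t/2+t/3}\Big)\le e^{-mt/80}.$$
Under $Q$, the mean of $w$ exceeds the threshold by at least $x=t/4+Q[v^2]/2$, and its variance is at most $9x/2$. The error is then at most $\exp\big(-mx/(9+\frac43)\big)\le e^{-mt/80}$. □

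We call this test the *check* $(v,t)$, and say that $Q$ *violates* it if $(Q-P)[v]\ge t$.

The two lemmas locate the requirement up to a logarithm:
$$\tfrac12n_1\ell\le L_{\rm near}\le L^*\le N^*\le81\,n_1\log(M/\delta). \tag{2}$$
For the first inequality, the nearest tilt $Q$ of a hardest pair has $Q[(dP/dQ)^2]=1+1/n_1$. Apply Lemma 1 with $\mu=P^m$ and $\nu=Q^m$. For the last, run the $M-1$ checks $(-\Delta_eD_e/s_e,\ \Delta_e^2/s_e)$ and reject if any of them rejects.

## 3 How large a lower bound can be

### 3.1 Choosing the tilts together

Call $h\in L^2(P)$ *feasible for $e$* if $\langle h,D_e\rangle\le-\Delta_e$. This says that the perturbation $(1+h)P$ removes the gap of pair $e$. We do not ask that it be a probability law. Define
$$\mathcal E_n=\min\Big\{\sum_{e,f}\pi_e\pi_f\,e^{n\langle h_e,h_f\rangle}\ :\ \pi\text{ a probability vector},\ h_e\text{ feasible for }e\Big\}, \tag{3}$$
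$$\kappa=\sup\{n>0:\ \mathcal E_n\le1/\delta\}.$$
We call the objective the *energy*. Write $\mathcal E_n(R)\ge\mathcal E_n$ for the minimum when $\pi$ is supported on a non-empty set $R$ of pairs.

For a finitely supported random vector $H$ in a Euclidean space, with independent copy $H'$,
$$\mathbb E\,e^{n\langle H,H'\rangle}=\sum_{j\ge0}\frac{n^j}{j!}\,\big\|\mathbb E H^{\otimes j}\big\|^2. \tag{4}$$
So energy is non-decreasing in $n$ and convex in the law of $H$. It also cannot increase when a linear map of norm at most one is applied to $H$. We use this for projection, centring and multiplication by an indicator.

**Lemma 3 (The program).**

1. *The minimum $\mathcal E_n(R)$ is attained. A minimiser satisfies $\sum_f\pi_fe^{n\langle h_f,\eta\rangle}\ge\mathcal E_n(R)$ for every $\eta$ feasible for some $e\in R$.*
2. *Problem (3) is a convex program in $M(M-1)$ variables, whose data are the gaps and the disagreement rates $s_{j,k}=P(Y_j\ne Y_k)$.*
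3. *$n_1\ell\le\kappa\le n_1\log(M^2/\delta)$.*

*Proof.* Suppose a finite distribution assigns several feasible vectors to one pair. Merge them into their weighted average. The average is feasible, and by Jensen's inequality the energy does not increase. Allowing several vectors per pair therefore leaves the minimum unchanged.

(1) Take a minimising sequence along which $\pi$ converges. Since $\pi_f^2e^{n\|h_f\|^2}$ is at most the energy, $h_f$ stays bounded whenever its limiting weight is positive. Pass to a convergent subsequence and drop the other terms, which are non-negative. This gives a minimiser.

Now multiply its weights by $1-t$ and add $\eta$ with weight $t$. By the merging argument the energy cannot fall. Its derivative at $t=0$ is $2\sum_f\pi_fe^{n\langle h_f,\eta\rangle}-2\mathcal E_n(R)$.

(2) Projection onto the span of the $D_e$ preserves feasibility and does not increase energy. So we may take $h_e=\sum_fa_{ef}D_f$. Let
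$$S_{ef}=\langle D_e,D_f\rangle=\tfrac12\,(s_{e,f+1}+s_{e+1,f}-s_{e,f}-s_{e+1,f+1}).$$
The objective becomes $\sum\pi_e\pi_f\exp(n\,a_e^{\top}Sa_f)$ and the constraints become $(Sa_e)_e\le-\Delta_e$. In the variables $(\pi_e,\pi_ea_e)$ the constraints are linear. A convex combination in these variables mixes two distributions and then merges, so the objective is convex.

(3) Put all the weight on $-\Delta_eD_e/s_e$ for a hardest pair. This gives $\mathcal E_n\le e^{n/n_1}$. Conversely, every feasible vector has $\|h\|^2\ge1/n_1$, and some weight is at least $1/M$. Hence $\mathcal E_n\ge e^{n/n_1}/M^2$. □

### 3.2 The requirement

Put
$$\rho=s_*/\Delta_*,\qquad \lambda=\log(\rho/\delta),\qquad \Gamma=1+(\log M)/\lambda .$$

**Theorem 4 (Item requirement).** *For every binary-score law with distinct accuracies and every $\delta\le1/10$,*
$$2^{-9}\,\kappa/\Gamma\ \le\ L^*\ \le\ N^*\ \le\ 2^{28}\,\Gamma\kappa .$$
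*If $s_*\ge2\delta$ then $\Gamma\le2$. If $s_*\ge M^{-1+\varepsilon}$ with $\varepsilon>0$, then $\Gamma\le1+1/\varepsilon$.*

The bounds on $\Gamma$ hold because $M$ accuracies in $[0,1]$ force $\Delta_*\le1/(M-1)$, and so $\rho\ge s_*M/2$. When $\Gamma$ is bounded, the theorem says that the source paper's mixture inequality is optimal up to a constant once its tilts are chosen freely.

We repeatedly use
$$\log(M/\delta)\le\Gamma\lambda,\qquad n_1\ge\rho/\Delta_* .$$
If $\rho<\delta^{-100}$, then $\lambda\le101\ell$. In that case (2) and Lemma 3(3) give $\kappa\le404\,\Gamma L^*$ and $N^*\le8181\,\Gamma\kappa$, which proves the theorem.

For the rest of its proof, here and in §4, assume $\rho\ge\delta^{-100}\ge10^{100}$ and put $k=\lceil\rho^{1/3}\rceil$. Then
$$\lambda\le2\log\rho,\qquad e^{\lambda/6}\le k\le\sqrt\rho,\qquad 64k\lambda^3\le\rho,\qquad k\delta^6\ge16e^{\lambda/8}. \tag{5}$$

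*Proof of the lower bound.* If $\kappa\le2\Gamma n_1$, use (2). Otherwise put $n=\kappa/2\ge\Gamma n_1$ and take a minimiser of (3). Its energy is at most $1/\delta$. We keep $k$ of its vectors and turn them into probability laws.

Discard the pairs of weight below $1/(2M)$ and renormalise. The new weights $\pi'\le2\pi$ have energy at most $4/\delta$. Every remaining vector has $e^{n\|h_f\|^2}\le4M^2/\delta\le e^{2\Gamma\lambda}$, and therefore
$$\|h_f\|^2\le2\Gamma\lambda/n\le\beta:=2\lambda\Delta_*/\rho .$$

Draw $f_1,\dots,f_k$ independently from $\pi'$ and put $t=n/(12\Gamma)$. Bound the diagonal terms directly and the others by Jensen's inequality:
$$\mathbb E\,\frac1{k^2}\sum_{i,j}e^{t\langle h_{f_i},h_{f_j}\rangle}\le\frac{e^{\lambda/6}}k+(4/\delta)^{1/12}\le1+(4/\delta)^{1/12}<\delta^{-1/2}. \tag{6}$$
Fix a draw for which the double average is below $\delta^{-1/2}$.

Let $B=\{\max_i|h_{f_i}|>1/8\}$. Then $P(B)\le64k\beta$, so by Cauchy–Schwarz and (5),
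$$|\langle h_{f_i}1_B,D_{f_i}\rangle|\le8\sqrt k\,\beta\le\Delta_*/2 .$$
Put $g_i=4h_{f_i}1_{B^c}$ and $Q_i=(1+g_i-P[g_i])P$. Since $|g_i|\le1/2$, this is a probability law. It reverses its pair, because
$$Q_i[D_{f_i}]\le\Delta_{f_i}-2\Delta_{f_i}+\Delta_{f_i}/2<0 .$$
Repeated indices give the same law, so the mixture has one law per pair.

The map $h\mapsto h1_{B^c}-P[h1_{B^c}]$ is the same for every $i$ and has norm at most one. By (4), (6) and Lemma 1, the mixture $k^{-1}\sum_iQ_i^m$ fails (1) whenever $16m\le t$. Hence $L^*>\kappa/(384\Gamma)$. □

### 3.3 What the nearest tilts miss

**Theorem 5 (Largest possible improvement).** *Let $\delta\le1/10$. Every leaderboard with distinct accuracies has*
$$N^*/L_{\rm near}\le162\,\log(M/\delta)/\ell .$$
*There is a universal $c>0$ such that, for every even $M\ge6$, some leaderboard with $s_*=1/2$ has*
$$L^*/L_{\rm near}\ge c\,\log(M/\delta)/\ell .$$

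The first claim is (2), and Appendix A proves the second. In the example, each hard comparison draws half its gap from a source shared by all of them and half from a source of its own. Every nearest tilt of a hard comparison disturbs the shared source. The better tilts act only on the individual sources.

## 4 A certificate that meets the bound

### 4.1 A test built from a mixture

We use reverse hypercontractivity (Mossel et al., 2013, Corollary 1.11, with exponents $1/2$ and $-1$). On a finite product probability space, let $T$ be the averaging operator that independently keeps each coordinate with probability $1/4$ and otherwise resamples it. Then every positive $F$ satisfies $\mathbb E[1/TF]\le(\mathbb E\sqrt F)^{-2}$. Hölder's inequality gives $(\mathbb EF)^3\le(\mathbb E\sqrt F)^2\,\mathbb EF^2$, so
$$\mathbb EF=1\quad\Longrightarrow\quad\mathbb E[1/TF]\le\mathbb EF^2 . \tag{7}$$

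**Lemma 6 (Mixture test).** *Fix finitely many functions $|v_f|\le1$, weights $\pi$, and numbers $n>0$ and $K\ge10$. For every integer $m\ge2^{20}n$ there is a test on $m$ items, with both errors at most $K^{-4}$, of $P$ against all $Q$ satisfying*
$$\sum_f\pi_fe^{2n(Q-P)[v_f]}\ge K/2,\qquad \sum_{f,g}\pi_f\pi_ge^{nQ[v_fv_g]}\le3K. \tag{8}$$

*Proof.* Put $\epsilon=\sqrt{n/(16m)}$, so that $\epsilon\le2^{-12}$ and $\epsilon m\ge256n$. On items $Y^1,\dots,Y^m$ compute
$$Z=\sum_f\pi_f\prod_{i=1}^m\big(1+\epsilon(v_f(Y^i)-P[v_f])\big),$$
and reject when $Z\ge K^4$. Since $\mathbb E_PZ=1$, the error under $P$ is at most $K^{-4}$.

Fix $Q$ satisfying (8) and put $d_f=(Q-P)[v_f]$. Take $t\ge0$ such that $A=\{f:d_f\ge t\}$ has positive weight. Define
$$w_f=\frac{\epsilon(v_f-Q[v_f])}{1+\epsilon d_f},\qquad F=\sum_{f\in A}\frac{\pi_f}{\pi(A)}\prod_i\big(1+4w_f(Y^i)\big).$$
Under $Q^m$, the function $F$ is positive with mean one, and $T$ replaces $4w_f$ by $w_f$. Each factor in $Z$ equals $(1+\epsilon d_f)(1+w_f)$, and $(1+\epsilon d_f)^m\ge e^{\epsilon mt/2}\ge e^{96nt}$ for $f\in A$. Hence
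$$Z\ge\pi(A)\,e^{96nt}\,TF .$$

For $f,g\in A$, the number $16mQ[w_fw_g]$ is $n\,\mathrm{Cov}_Q(v_f,v_g)$ times a factor in $(0,1]$. Applying (4) to centring in $L^2(Q)$ gives
$$\mathbb E_QF^2\le\pi(A)^{-2}\sum_{f,g}\pi_f\pi_g\big(1+e^{n\,\mathrm{Cov}_Q(v_f,v_g)}\big)\le\frac{1+3K}{\pi(A)^2}.$$
By (7) it follows that
$$\mathbb E_Q[1/Z]\le K^2G^{-3},\qquad G=\sup_{t\ge0}\ \pi\{d_f\ge t\}\,e^{32nt}.$$
Jensen's inequality and (8) give
$$(K/2)^8\le\sum_f\pi_fe^{16nd_f}\le1+\int_0^\infty16n\,e^{16nt}\,\pi\{d_f\ge t\}\,dt\le1+G .$$
So $G\ge K^4$ and $\mathbb E_Q[1/Z]\le K^{-10}$. By Markov's inequality, $Q^m(Z<K^4)\le K^{-6}$. □

### 4.2 A few pairs, against every law

The vectors of a minimiser may be large on rare items, and an arbitrary $Q$ need not satisfy (8). With at most $k$ pairs, a list of checks removes both obstacles.

**Proposition 7.** *Assume $\rho\ge\delta^{-100}$ and let $m=\lceil2^{21}\kappa\rceil$. For every non-empty set $R$ of at most $k$ pairs, there is a test on $m$ items of $P$ against $\bigcup_{e\in R}\mathcal Q_e$ with both errors at most $\delta^3$.*

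*Proof.* Put $n=2\kappa\ge n_1$ and $K=\mathcal E_n(R)>1/\delta$. Take a minimiser and ignore indices of weight zero.

*Rescaling and trimming.* With $a_f=\log(K/\pi_f)$, we have $n\|h_f\|^2\le2a_f$. Call $f$ *heavy* if $a_f\le4\lambda$, and *light* otherwise. Set $u_f=h_f$ for heavy $f$, and $u_f=\lambda h_f/(2a_f)$ for light $f$. Then $n\|u_f\|^2$ is at most $8\lambda$ in the first case and $\lambda/8$ in the second.

Let $B$ contain the score vectors outside the support of $P$, and those at which some $|u_f|$ exceeds $1/\lambda$. By Markov's inequality and (5),
$$P(B)\le8k\lambda^3/n\le\Delta_*/8 .$$

*The test.* Put $t=\lambda/(8n)$, which is at most $\Delta_*/8$. Run the following on the same items, and reject if any of them rejects:

- (a) the check $(1_B,\ \Delta_*/8)$;
- (b) the check $(u_f1_{B^c},\ t)$ for every light $f$;
- (c) the check $(\tfrac\lambda8h_fh_g1_{B^c},\ t)$ for all heavy $f,g$;
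- (d) the test of Lemma 6, with $v_f=h_f1_{B^c}$ for heavy $f$ and $v_f=0$ for light $f$.

Each check meets the hypotheses of Lemma 2. In (c), the second moment is at most $(\lambda/8)^2\lambda^{-2}\cdot8\lambda/n=t$. There are at most $2\rho$ checks, each with errors at most $e^{-mt/80}\le e^{-1000\lambda}$. So $P$ is rejected with probability at most $2\rho e^{-1000\lambda}+\delta^4\le\delta^3$. A law that violates any check is accepted with probability at most $\delta^3$.

*Laws that violate no check.* Let $Q\in\mathcal Q_e$, with $e\in R$, be such a law. It remains to verify (8).

By (a), $Q(B)\le\Delta_*/4$. The function $\eta(y)=2\,(Q(y)/P(y)-1)\,1_{B^c}(y)$ is therefore feasible for $e$:
$$\langle\eta,D_e\rangle=2(Q-P)[D_e1_{B^c}]\le2\big(-\Delta_e+Q(B)+P(B)\big)\le-\Delta_e .$$
Lemma 3(1) gives $\sum_f\pi_fe^{x_f}\ge K$, where $x_f=2n(Q-P)[h_f1_{B^c}]$.

By (b), a light index has $x_f\le a_f/2$, so it contributes at most $Ke^{-a_f/2}\le Ke^{-2\lambda}$. Together the light indices contribute at most $K/2$. The heavy ones contribute the rest, which is the first condition in (8).

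By (c), $nQ[v_fv_g]\le nP[v_fv_g]+1$ for heavy $f,g$. Multiplication by $1_{B^c}$ does not increase energy, so these terms contribute at most $\exp(1)K$ to the second sum in (8). The remaining terms contribute at most $1$, and the total is at most $3K$. □

### 4.3 From a few pairs to all of them

A union bound over all sets $R$ would be too expensive. Instead we construct one test shared by all pairs, and one very strict test for each pair, so that every alternative is caught by one of the two.

*Proof of the upper bound in Theorem 4.* Let $m$ be as in Proposition 7, and put $\alpha=\delta^3$ and $\tau=k\alpha^2$. We claim there are rejection functions $\phi_0,\dots,\phi_{M-1}$ on $m$ items, with values in $[0,1]$, such that
$$P^m[\phi_0]\le\alpha,\qquad P^m[\phi_e]\le1/\tau\quad(e\ge1), \tag{9}$$
$$Q^m\big[(1-\phi_0-\phi_e)_+\big]\le2\alpha\qquad\text{for every }e\text{ and }Q\in\mathcal Q_e. \tag{10}$$

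The tuples satisfying (9) form a compact convex set, and the left side of (10) is continuous and convex in the tuple. By the minimax theorem (Fan, 1953), it suffices to achieve (10) on average under each finitely supported prior on $(e,Q)$.

Fix such a prior. Let $\nu$ be the law of $e$, and let $\mu_e$ be the law of the $m$ items given $e$. Let $\phi_e$ indicate the samples $y$ with $\mu_e(y)>\tau P^m(y)$, and take $\phi_e=0$ if $\nu_e=0$. Then $P^m[\phi_e]\le1/\tau$.

Let $z_e$ be the density of $(1-\phi_e)\mu_e$ with respect to $P^m$, and put $\bar z=\sum_e\nu_ez_e$. Since $0\le z_e\le\tau$ and $P^m[z_e]\le1$, we have $P^m[z_e^2]\le\tau$. For $e_1,\dots,e_k$ drawn independently from $\nu$, a variance bound therefore gives
$$\mathbb E\,P^m\Big[\Big|\bar z-\frac1k\sum_iz_{e_i}\Big|\Big]\le\sqrt{\tau/k}=\alpha .$$
Fix a draw for which this distance is at most $\alpha$. Let $\phi_0$ be the test of Proposition 7 for $R=\{e_1,\dots,e_k\}$. The prior average of the left side of (10) is
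$$P^m[\bar z(1-\phi_0)]\le\alpha+\frac1k\sum_i\mu_{e_i}[1-\phi_0]\le2\alpha .$$
This proves the claim.

Now draw $J=\lceil64\Gamma\rceil$ independent batches of $m$ items, each with an independent uniform variable $\xi$. On a batch, test $0$ rejects if $\xi<\phi_0$, and test $e$ rejects if $1-\xi<\phi_e$. Reject $P$ overall if some single test rejects on at least $J/4$ batches.

We use $\Pr\{\mathrm{Bin}(J,p)\ge x\}\le2^Jp^x$. By (5) and (9), $P$ is rejected with probability at most
$$(16\alpha)^{J/4}+M(16/\tau)^{J/4}\le\delta/2+Me^{-2\Gamma\lambda}\le\delta .$$
Under $Q\in\mathcal Q_e$, acceptance requires that neither test $0$ nor test $e$ rejects on more than $J/2$ of the batches. By (10) this has probability at most $(8\alpha)^{J/2}\le\delta$. Hence $N^*\le Jm\le2^{28}\Gamma\kappa$. □

## 5 What this says about particular leaderboards

### 5.1 A closed form

Testing the adjacent pairs separately, with a union bound on the chance that one fails, costs on the order of
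$$n_\cup=\max_j\ n_j\log(j/\delta).$$
The program identifies a class in which that cost is necessary.

**Corollary 8.** *In the setting of Theorem 4, suppose that the matrix $(S_{ef}/\sqrt{s_es_f})$ has smallest eigenvalue at least $\sigma>0$ when restricted to the odd pairs, and also when restricted to the even pairs. Then*
$$2^{-10}\sigma\,n_\cup/\Gamma\le N^*\le161\,n_\cup .$$

*Proof.* On $\lceil160n_\cup\rceil$ items, the check used in (2) for the $j$th hardest pair has errors at most $(\delta/j)^2$. Summing over $j$ gives the upper bound.

For the lower bound, at least $j/2$ of the $j$ hardest pairs have the same parity. Let $C$ be their normalised Gram matrix, and put $u_e=\sum_f(C^{-1/2})_{ef}D_f/\sqrt{s_f}$. These vectors are orthonormal, and $\langle u_e,D_e\rangle=\sqrt{s_e}\,(C^{1/2})_{ee}\ge\sqrt{\sigma s_e}$. So $h_e=-\Delta_eu_e/\sqrt{\sigma s_e}$ is feasible.

With equal weights the energy is at most $1+(2/j)e^{n/(\sigma n_j)}$. This is at most $1/\delta$ when $n\le\frac12\sigma n_j\log(j/\delta)$. Thus $\kappa\ge\sigma n_\cup/2$, and Theorem 4 applies. □

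For example, suppose every score is independently misgraded with probability $\omega\in(0,1)$. Given the noiseless scores, disjoint pairs are independent and each difference has variance $2\omega(1-\omega)$. The hypothesis then holds with $\sigma=2\omega(1-\omega)$, however dependent the noiseless scores are.

### 5.2 When disagreement rates are not enough

**Proposition 9.** *There is a universal $c>0$ with the following property. For every even $M\ge6$ there are laws $P_1,P_2$ with the same distinct accuracies, the same pairwise disagreement rates and $s_*=\frac54\Delta_*$, such that for all $\delta\le1/10$,*
$$N^*(P_1)/N^*(P_2)\ge c\,\log(M/\delta)/\ell .$$

Appendix B gives the proof. The ratio has the order of $\Gamma$. So no formula in accuracies and disagreement rates determines $N^*$ up to a constant on all leaderboards. We do not claim that the dependence on $\Gamma$ in Theorem 4 is optimal.

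### 5.3 The published configurations

The source paper's eighteen configurations have $M\le20$ and $\delta=0.05$, so $\log(M/\delta)/\ell\le2$. Our constants are too large to narrow its measured ratios of 1.61 to 1.81. Theorem 5 shows that such ratios cannot hold in general: on some large leaderboards, every valid certificate exceeds both of its bounds by an arbitrarily large factor.

## 6 Related work

**Certifying ranks.** Gutmann & Maymin (1987), Hung & Fithian (2019) and Sood (2025) verify observed ranks in parametric models. Khosravi & Huo (2026) give anytime-valid rank statements on shared items. These papers construct valid procedures, and our question is the least cost of any procedure on one instance. The separate tests behind (2) form an intersection–union test (Berger, 1982).

**Lower bounds for leaderboards.** The closest work is the source paper, from which we take the problem, the nearest tilts and inequality (1). Its Theorem 6 and the needle bound of Chatterjee (2026) establish logarithmic multiplicity costs on independent families. We know of no earlier matching bounds for a general dependent leaderboard.

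**Minimax testing.** Testability is characterised by total variation between convex hulls, a result of Le Cam and Kraft that Larsson et al. (2026) extend to full generality. Here that is an optimisation over all mixtures of product laws, which Theorem 4 replaces with a program in $O(M^2)$ variables. The second-moment calculation is Ingster's (Ingster & Suslina, 2003). The optimality condition in Lemma 3 is the equilibrium condition of potential theory; Benjamini et al. (1995) prove a related converse to the second-moment method for hitting probabilities. Valiant & Valiant (2017) give instance-specific bounds for identity testing, where the alternatives are defined by total variation distance.

**Tools.** Inequality (7) comes from Mossel et al. (2013). Liu et al. (2018) use reverse hypercontractivity for testing converses, and Nagda & Wein (2026) use it to strengthen weak Gaussian tests. The statistic in Lemma 6 is a mixture of betting products (Waudby-Smith & Ramdas, 2024). Sampling $k$ components of a mixture is Maurey's method (Pisier, 1981), and the truncated form in §4.3 follows the soft-covering argument of Han & Verdú (1993).

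## 7 Conclusion

For distinct accuracies and $\delta\le1/10$, a convex program in accuracies and disagreement rates determines the item requirement up to a universal constant, provided the closest pair disagrees on at least a share $2\delta$ of the items. One tilt per adjacent pair then gives a lower bound of the right order. Restricting to nearest tilts can lose a factor of order $\log(M/\delta)/\log(1/\delta)$. Useful constants, and the exact order when the closest pair almost never disagrees, remain open.

## A PROOF OF THEOREM 5

**Blocks.** Both examples have $M=2b$ models in $b\ge3$ blocks of two. With probability $1/2$ an item is a *spacing item*: draw $U$ uniformly from $\{1,\dots,b\}$, and give both models of block $r$ the score $1\{r\le U\}$. The other items treat the blocks symmetrically.

In both examples an adjacent pair $e$ that crosses blocks has gap at least $1/(4b)$. Every law in its $\mathcal Q_e$ therefore violates the check
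$$\big(-D_e/(4b),\ 1/(16b^2)\big). \tag{11}$$

For the lower bounds we reveal the type of each item, which can only increase total variation. Suppose that laws $(1+g_r)P$ reverse the $b$ within-block pairs, with the $g_r$ orthogonal and $\|g_r\|^2\le\chi$. Their uniform mixture has second moment at most $1+e^{m\chi}/b$. Lemma 1 and $\delta^{-1/2}-1\ge\delta^{-1/4}$ give
$$L^*\ge\frac{\log b+\ell/4}{\chi}\ge\frac{\log(M/\delta)}{4\chi}. \tag{12}$$

**The leaderboard.** Put $\gamma=b^{-2}$. A coin of bias $\gamma$ makes a block score $(1,0)$ with probability $(1+\gamma)/2$, and $(0,1)$ otherwise. With probability $1/4$ an item is *shared*, and all blocks use one such coin. With probability $1/4$ it is *individual*, and the blocks use independent coins.

Within a block the gap is $\gamma/2$ and the disagreement rate is $1/2$. Across blocks the adjacent gap is $1/(2b)-\gamma/2$, which is larger.

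**Nearest tilts are detected together.** Let $E_+$ be the event that every block scores $(1,0)$, and $E_-$ the event that every block scores $(0,1)$. Put $W=1_{E_+}-1_{E_-}$.

We have $P(E_\pm)\ge(1\pm\gamma)/8$, and the nearest tilt $Q$ of any within-block pair divides $P(E_\pm)$ by $1\pm\gamma$. Hence $(P-Q)[W]\ge\gamma/4$, and tilting past the tie only increases this difference. All these tilts violate the single check $(-\gamma W/4,\ \gamma^2/16)$.

On $m=\lceil1280\log(2/\delta)/\gamma^2\rceil$ items this check has errors at most $\delta/2$, and each check (11) has errors at most $(\delta/2)^{b^2}$. Together they separate $P$ from every nearest tilt with both errors at most $\delta$. So $L_{\rm near}\le m=O(\ell/\gamma^2)$.

**Other tilts are not.** Change the bias of block $r$ to $-2\gamma$ on individual items only. Its gap becomes $-\gamma/4$. The perturbations $g_r$ are orthogonal because the individual coins are independent, and
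$$\|g_r\|^2=\frac{9\gamma^2}{4(1-\gamma^2)}\le3\gamma^2 .$$
By (12), $L^*\ge\log(M/\delta)/(12\gamma^2)$. □

## B PROOF OF PROPOSITION 9

Use the blocks and spacing items of Appendix A, and put $\gamma=b^{-3}$. With probability $\gamma$, every block scores $(1,0)$.

On the remaining items, of probability $1/2-\gamma$, the first model of each block scores an independent fair bit. The second model copies it unless the block is *flipped*, in which case it scores the opposite. Each block is flipped with probability $q$, where $(1/2-\gamma)q=\gamma/4$. Under $P_1$ the flips are independent. Under $P_2$ all blocks are flipped together.

On these last items, two models from different blocks score independent fair bits under both laws. All accuracies and disagreement rates therefore agree. The closest pairs lie within blocks, with gap $\gamma$ and disagreement rate $5\gamma/4$.

**Independent flips.** On the last type of item, raise the probability that block $r$ scores $(0,1)$ from $q/2$ to $q/2+5q$. Take the mass equally from $(0,0)$ and $(1,1)$, which is possible because $q\le1/12$. The gap becomes $-\gamma/4$. The perturbations are orthogonal, and
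$$\|g_r\|^2=\Big(\frac12-\gamma\Big)\Big(50q+\frac{25q^2}{1-q}\Big)\le14\gamma .$$
By (12), $N^*(P_1)\ge\log(M/\delta)/(56\gamma)$.

**Simultaneous flips.** Let $W=1$ if every block scores $(1,0)$, let $W=-1$ if some block scores $(0,1)$, and let $W=0$ otherwise. Then $W\le D_e$ pointwise for every within-block pair, so every law in such a $\mathcal Q_e$ has $Q[W]\le0$.

Also $P_2[W]\ge3\gamma/4$ and $P_2[W^2]\le5\gamma/4$. All these laws therefore violate the single check $(-W/2,\ 5\gamma/16)$.

On $\lceil1280\log(2/\delta)/\gamma\rceil$ items this check has errors at most $\delta/2$, and each check (11) has errors at most $(\delta/2)^b$. Together they test $P_2$ against $\bigcup_e\mathcal Q_e$ with both errors at most $\delta$. Hence $N^*(P_2)=O(\ell/\gamma)$. □
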